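# Can Synthetic Data be Released by Adding Noise Only Once?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A curator holds a database of $n$ private items from a universe $X$. The curator wishes to publish a synthetic database on which every predicate in a class $\mathcal C$ has nearly the right fractional count. The main positive result of Dwork, Naor, Reingold, Rothblum and Vadhan (STOC '09) is that this can be done with differential privacy, in time polynomial in $|\mathcal C|$ and $|X|$, once $n$ is roughly $2^{O(\sqrt{\log|\mathcal C|})}\log|X|$. Their proof, and the shorter ones found since, analyze an adaptive sequence of randomized steps.

We give a self-contained proof with a single randomized step. The sanitizer perturbs each count once and then fits a database to the perturbed counts by a deterministic loop. We show

1. The loop soon meets all of its constraints, because each pass raises the likelihood of the input. This gives utility.
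2. Relaxing a constraint that the loop never used does not change its run. One translation of the noise vector therefore gives privacy, with no exponential mechanism and no composition.

The privacy is pure, and $n=O(\log|X|\log(|\mathcal C|/\beta)/(\alpha^3\varepsilon))$ items suffice for error $\alpha$ and failure probability $\beta\le 1/2$. This implies the original theorem in full.

**Keywords:** differential privacy, synthetic data, input perturbation, multiplicative weights.

## 1 Introduction

We study non-interactive data release: a curator publishes one object, and analysts compute all their answers from it. The most convenient such object is a *synthetic database*, a list of items that can be queried in place of the real ones.

The basic approach is to add independent noise to the count of each concept [DMNS06] and then find a database that fits the noisy counts. To make the noisy counts private, the noise must grow polynomially with the number of concepts. Blum, Ligett and Roth [BLR08] obtained a logarithmic dependence, but by an inefficient mechanism. Dwork, Naor, Reingold, Rothblum and Vadhan [DNRRV09, Theorem 4.2] gave an efficient sanitizer for databases of size roughly $2^{O(\sqrt{\log|\mathcal C|})}\log|X|$. It is a recursion, with the basic approach at the bottom.

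In this paper we show that the basic approach is enough to prove their theorem. If the fit acts on only a few of the counts, the noise need only be proportional to the number of these. The noisy counts are then no longer safe to publish, but the fitted database is.

**Earlier simplifications:** Boosting [DRV10] and private multiplicative weights [HR10, GRU12] replaced the recursion by an iteration and made the dependence on $|\mathcal C|$ polylogarithmic. The MWEM algorithm of Hardt, Ligett and McSherry [HLM12] already attains the bound that we prove. The simplest earlier proof we know is for its selection-only form, laid out by Fitzsimons [Fit26, Section 3] and Zou [Zou26, Sections 2.1–2.2] on their way to a better dependence on $\alpha$. There, each round draws a concept by the exponential mechanism [MT07] and reweights the universe.

That proof uses the privacy of the exponential mechanism, adaptive composition, a bound on the selection error in each round, a potential argument, and an average over the rounds. We keep the potential argument. One translation of the noise replaces the first two ingredients, one tail bound taken before the loop starts replaces the third, and the averaging disappears. See Table 1.

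| Proof | Randomness | Privacy uses | Utility uses |
|---|---|---|---|
| [DNRRV09] | fresh at each level | Laplace and exponential mechanisms, conditioning, composition | linear programming, subsampling, Occam's razor, recursion |
| [HR10, GRU12] | fresh at each test | threshold tests, noisy answers, composition | noise bound for every test, potential |
| [HLM12] | fresh in each round | Laplace and exponential mechanisms, composition | selection and measurement errors, potential, averaging |
| Selection-only | fresh in each round | exponential mechanism, composition | selection errors, potential, averaging |
| This paper | one vector, drawn at the start | one translation | one tail bound, potential |

Table 1: Ingredients of proofs of the theorem.

**Sources of the ideas:** The update rule and its potential go back to Littlestone's Winnow [Lit88], and were brought to privacy in [HR10]. Shifting a common threshold together with the noise of the few positive tests is the standard analysis of the sparse vector technique [DR14, LSL17]. That technique grew out of [DNRRV09] and draws fresh noise for every test. Perturbing an input once, by less than would make the input itself private, has been used for top-$k$ selection [QSZ21], graph cuts [CDFZ24] and spanning trees [PRWZ25]. Zou [Zou26] perturbs the histogram once, but still runs the exponential mechanism in every round. The insensitivity of a mistake-driven learner to unused examples is known as stable compression [HK21].

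What we add is the observation that the noise can be attached to the concept, and reused however often the concept is tested. This takes all probability out of the adaptive part of the algorithm. We have not seen the resulting sanitizer elsewhere.

**Notation.** The data universe is a finite set $X$ with $|X|\ge2$. The concept class $\mathcal C$ is a nonempty set of functions $c:X\to\{0,1\}$. The input is $x=(x_1,\dots,x_n)\in X^n$, and the synthetic output is $y$.

### 1.1 Positive Results from a Single Perturbation

We use two tools. The first is a deterministic fitting loop. It is given a *target* for each concept, which is a desired lower bound on its fractional count. While some concept is below its target, the loop increases the weight of the items that satisfy it. If the true database meets all targets with room to spare, the loop ends within $T=O(\log|X|/\alpha^2)$ updates, whatever the size of $\mathcal C$ (Lemma A.1).

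The second tool is the fact that lowering the targets of concepts that never caused an update leaves the run unchanged (Lemma A.2). Changing one item of $x$ raises no target by more than $1/n$. A noise variable shared by all the targets can cancel all of these increases at once. We then restore the at most $T$ targets that were used, each through its own noise variable. So at most $T+1$ noise variables have to move.

## 2 Preliminaries and Definitions

We write $\log$ for the logarithm to base 2. For a database $x$, let $c(x)$ be the fraction of its items that satisfy $c$. For a distribution $p$ on $X$, let $c(p)=\sum_u p(u)c(u)$. Databases $x,x'\in X^n$ are *neighbors* if they differ in one item. In that case $n\,c(x)-n\,c(x')\in\{-1,0,1\}$. We write $neg(k)$ for a function that vanishes faster than every inverse polynomial in $k$.

For $0<q<1$, the distribution $Geom(q)$ gives probability $(1-q)q^j$ to each integer $j\ge0$. A sample exceeds a real number $t\ge0$ with probability $q^{\lfloor t\rfloor+1}\le q^t$. Concepts are efficiently computable, and drawing a noise value is a basic operation, as drawing Laplace noise is in [DNRRV09].

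### 2.1 Privacy Preserving Sanitizers

**Definition 2.1** (Differential Privacy [DMNS06])**.** A sanitizer $A$ is $(\varepsilon,\delta)$-*differentially private* if
$$\Pr[A(x)\in E]\le e^{\varepsilon}\Pr[A(x')\in E]+\delta$$
for all neighbors $x,x'$ and all sets $E$ of outputs. When $\delta=0$ we call it $\varepsilon$-*differentially private*.

**Definition 2.2** (Utility)**.** An output is $\alpha$-*accurate* for $x$ if the fractional count it gives for each $c\in\mathcal C$ is within $\alpha$ of $c(x)$. A sanitizer has $(\alpha,\beta,0)$-*utility* for $n$-item databases if, for each $x\in X^n$, its output is $\alpha$-accurate with probability at least $1-\beta$.

The final 0 follows the notation of [DNRRV09] and means that no concept is exempt.

## 3 Positive Results

**The Sanitizer.** Let $\mathcal C^*$ consist of the concepts $c\in\mathcal C$ and their complements $1-c$, listed in a fixed order. Set
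$$\eta=\frac{\alpha}{4},\qquad T=\left\lceil \frac{2\ln|X|}{\eta^2}\right\rceil,\qquad q=e^{-\varepsilon/(3T)}.$$
On input $x$, the sanitizer $A$ does the following.

1. **Perturb.** Draw $z_0$, and $z_c$ for each $c\in\mathcal C^*$, independently from $Geom(q)$. Set the targets
$$v_c=c(x)-2\eta+\frac{z_c-z_0}{n}.$$

2. **Fit.** Start with $p$ uniform on $X$. Call $c\in\mathcal C^*$ *violated* if $c(p)<v_c$. While some concept is violated and fewer than $T$ updates have been made, take the first violated $c$ and update
$$p(u)\ \leftarrow\ p(u)\cdot\frac{1+\eta\,c(u)}{1+\eta\,c(p)}\qquad\text{for all }u\in X\text{ simultaneously}.$$

3. **Round.** Output the database $y$ that has $\lceil Mp(u)\rceil$ copies of each $u\in X$, where $M=|X|/\eta$.

The denominator in Step 2 keeps $p$ a distribution. The targets are never released.

**Main Positive Result.** We prove the following guarantee.

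**Theorem 3.1.** *Let $\alpha,\beta\in(0,1]$ and $\varepsilon>0$. The sanitizer $A$ is $\varepsilon$-differentially private, outputs a synthetic database, and runs in time $\mathrm{poly}(|\mathcal C|,|X|,n,1/\alpha,1/\varepsilon)$. It has $(\alpha,\beta,0)$-utility whenever*
$$n\ \ge\ \frac{408\,\ln|X|\cdot\ln(3|\mathcal C|/\beta)}{\alpha^3\,\varepsilon}.$$

Choosing $\beta$ negligible gives the theorem of Dwork *et al.*

**Corollary 3.2** ([DNRRV09, Theorem 4.2])**.** *There is a universal constant $\lambda$ with the following property. Let $\alpha,\varepsilon>0$ and $k\ge\max(|\mathcal C|,2)$, and suppose that*
$$n\ \ge\ \lambda\cdot 2^{6\sqrt{\log|\mathcal C|}}\cdot\frac{\log^8 k\cdot\log|X|\cdot\log(1/\alpha)}{\alpha^3\,\varepsilon}.$$
*Then $n$-item databases can be sanitized with $(\varepsilon,neg(k))$-differential privacy and $(\alpha,neg(k),0)$-utility, in time $\mathrm{poly}(k,|X|,n,1/\alpha,1/\varepsilon)$.*

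Appendix A contains the complete proofs. They rely on no outside result.

## 4 Conclusions and Open Problems

Adding noise once and fitting deterministically suffices for the main positive result of [DNRRV09]. We have not revisited the hardness results of that paper.

Our bound is not the best known. Zou [Zou26] obtains $\alpha^{-2}$ in place of $\alpha^{-3}$, efficiently and with pure privacy, by a longer argument. Can one perturbation followed by a deterministic fit do the same? With $\delta>0$, iterative mechanisms need noise proportional only to about $\sqrt T$ [DRV10, HR10]. We do not know whether this holds when the noise is reused.

## A Positive Results Details

### A.1 The Deterministic Fit

The two lemmas below concern Steps 2 and 3, run on a fixed vector $v$ of targets.

**Lemma A.1.** *If $c(x)-3\eta\le v_c\le c(x)-\eta$ for all $c\in\mathcal C^*$, then $y$ is $\alpha$-accurate for $x$.*

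*Proof.* The log-likelihood $\frac1n\sum_i\ln p(x_i)$ starts at $-\ln|X|$ and is never positive. A violated concept $c$ has $c(x)-c(p)>\eta$. Since $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$, an update on $c$ raises the log-likelihood by
$$c(x)\ln(1+\eta)-\ln\bigl(1+\eta\,c(p)\bigr)\ \ge\ \eta\bigl(c(x)-c(p)\bigr)-\frac{\eta^2}{2}\ >\ \frac{\eta^2}{2}.$$
As $T\eta^2/2\ge\ln|X|$, fewer than $T$ updates occur. So the loop ends with no concept violated.

The database $y$ has at most $M+|X|=(1+\eta)M$ items, and at least $M\,c(p)$ of them satisfy $c$. Hence, for every $c\in\mathcal C^*$,
$$c(y)\ \ge\ \frac{c(p)}{1+\eta}\ \ge\ c(p)-\eta\ \ge\ v_c-\eta\ \ge\ c(x)-\alpha.$$
The same inequality for $1-c$ gives $c(y)\le c(x)+\alpha$. □

The *record* of a run is the sequence of concepts on which it updates. It has length at most $T$, and it determines $y$.

**Lemma A.2.** *Lowering the targets of concepts that are not in the record does not change the record.*

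*Proof.* Suppose the two runs agree so far, with fewer than $T$ updates made. They then hold the same $p$. Lowering targets creates no new violation, so if the original run stops here, so does the new one. Otherwise the original run picks a concept in the record. Its target is unchanged, so it is still violated, and it is still the first such concept. □

### A.2 An Efficient Sanitizer with One Perturbation

*Proof of Theorem 3.1.*

**Utility.** Since $|X|\ge2$ and $\alpha\le1$, we have $T\le34\ln|X|/\alpha^2$. There are at most $3|\mathcal C|$ noise variables. By the hypothesis on $n$, each exceeds $\eta n$ with probability at most
$$q^{\eta n}=e^{-\varepsilon\alpha n/(12T)}\le\frac{\beta}{3|\mathcal C|}.$$
So with probability at least $1-\beta$ they all lie in $[0,\eta n]$. Then $|z_c-z_0|/n\le\eta$ for every $c$, and Lemma A.1 applies.

**Differential Privacy.** Fix neighbors $x,x'$ and a record $r$. Define a vector $d$, indexed like the noise, by
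$$d_0=1,\qquad d_c=\begin{cases}1+n\,c(x)-n\,c(x')&\text{if $c$ occurs in $r$,}\\ 0&\text{otherwise.}\end{cases}$$
Its entries lie in $\{0,1,2\}$, and their sum is $|d|\le2T+1\le3T$.

Let $z$ be any noise vector that produces the record $r$ on input $x$. Passing from $(x,z)$ to $(x',z+d)$ changes the target of $c$ by
$$c(x')-c(x)+\frac{d_c-1}{n}.$$
This is zero if $c$ occurs in $r$, and at most zero otherwise. By Lemma A.2, the noise $z+d$ produces $r$ on input $x'$. Moreover,
$$\Pr[\text{noise}=z+d]\ =\ q^{|d|}\,\Pr[\text{noise}=z]\ \ge\ e^{-\varepsilon}\,\Pr[\text{noise}=z].$$
The vector $d$ does not depend on $z$, so $z\mapsto z+d$ is injective. Summing over these $z$ gives
$$\Pr[\text{record }r\text{ on }x]\ \le\ e^{\varepsilon}\,\Pr[\text{record }r\text{ on }x'].$$
Summing over the records whose output lies in a set $E$ proves $\varepsilon$-differential privacy.

**Running Time.** Step 1 takes $O(n|\mathcal C|)$ operations. Each pass of Step 2 takes $O(|\mathcal C||X|)$, and the output has $O(|X|/\alpha)$ items. Each $p(u)$ is proportional to $(1+\eta)^{j}$ for an integer $0\le j\le T$. So for rational $\alpha$ the computation is exact and uses numbers of polynomial length. □

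*Proof of Corollary 3.2.* Suppose first that $\alpha\le1/2$. Take $\beta=k^{-\log k}$, which is negligible in $k$. Then $\ln(3|\mathcal C|/\beta)\le3\log^2k$. Each of $2^{6\sqrt{\log|\mathcal C|}}$, $\log k$ and $\log(1/\alpha)$ is at least 1. So with $\lambda=3\cdot408$, the assumed bound on $n$ implies that of Theorem 3.1. The theorem gives the required sanitizer, with synthetic output and $\delta=0$.

For $\alpha>1/2$ the statement is trivial, since one may answer $1/2$ for every concept. If $\log(1/\alpha)$ is read as $\max(1,\log(1/\alpha))$, the preceding argument also gives synthetic output for $1/2<\alpha\le1$. □
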